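# A Note on the Separation of 2-Circulant Inequalities for the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis and Letchford proved that a generalisation of the *2-circulant* inequalities for the max-cut problem on $n$ vertices can be separated in $O(n^5)$ time, provided that the given point satisfies certain weakened triangle inequalities. We give a simpler, self-contained proof, which works for every point of the unit cube. It reduces separation to unconstrained shortest paths in one graph, needs no data structure beyond arrays, and covers all switchings at once. As in their theorem, the family separated allows repeated vertices.

**Keywords:** max-cut problem, polyhedral combinatorics, separation.

## 1 Introduction

In the *max-cut* problem, one seeks a partition of the vertices of an edge-weighted graph into two sides that maximises the weight of the edges between them. Cutting-plane methods for this problem rely on *separation algorithms*. Such an algorithm takes a point $x^*$ and returns a member of a given family of valid inequalities that $x^*$ violates, or certifies that there is none.

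Poljak and Turzik [10] introduced the facet-defining inequalities now called *2-circulant* inequalities. The main theorem of Kaparis and Letchford [6] separates a generalisation of them in $O(n^5)$ time. Its proof rewrites each inequality in terms of weakened triangle inequalities and looks for light dicycles with $1 \bmod 4$ arcs in an auxiliary digraph. A second digraph enforces the congruence, and Fibonacci heaps give the time bound. Validity with repeated vertices is taken from [10]. Switchings need a further construction, whose verification is left to the reader.

Our proof uses none of these steps. We move two tokens around the vertices and their complements, charging one token the slack of a triangle inequality and the other the value of a variable. Every route between suitable end positions gives a valid inequality, *however many moves it has*. Separation is then an ordinary shortest-path problem. The time bound is the same as in [6], but no hypothesis is needed beyond $x^*$ lying in the unit cube.

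Section 2 reviews earlier work, Section 3 gives the proof, and Section 4 concludes. Throughout, $n\ge5$, $V_n=\{1,\dots,n\}$, and $E_n$ is the edge set of the complete graph on $V_n$. We write $x(i,j)$ for the variable of the edge $\{i,j\}$, and set $x(i,i)=0$. Running times count arithmetic operations and comparisons.

## 2 Literature Review

We recall only what is needed here; see [2] for background.

### 2.1 The cut polytope

The *cut vector* of a partition of $V_n$ into two sides has $x(i,j)=1$ if $i$ and $j$ lie on opposite sides, and $x(i,j)=0$ otherwise. The convex hull of the cut vectors is the *cut polytope* $\mathrm{CUT}_n$ [1].

Let $c\ge5$ with $c\equiv1 \pmod 4$, and let $v_1,\dots,v_c$ be distinct vertices, with indices read modulo $c$. The associated 2-circulant inequality is

$$\sum_{t=1}^{c}\Big(x(v_t,v_{t+1})+x(v_t,v_{t+2})\Big)\le \frac{3(c-1)}{2}. \tag{1}$$

Poljak and Turzik [10] showed that it defines a facet of $\mathrm{CUT}_n$. They also observed that it stays valid if one requires only that $v_t\ne v_{t+1}$ for all $t$. We call the members of this larger family *Poljak–Turzik inequalities*.

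### 2.2 Switching

To *switch* an inequality on a set $S\subseteq V_n$ is to substitute $1-x(i,j)$ for $x(i,j)$ whenever exactly one of $i,j$ lies in $S$. This preserves validity [1].

A convenient way to record switchings is to give each vertex an opposite copy. This device is standard. It underlies the shortest-path separation of cycle inequalities by Barahona and Mahjoub [1], and the antipodal extension of a metric [2].

### 2.3 Separation

Letchford [8] derived the 2-circulant inequalities from the triangle inequalities and a disjunction on one edge variable, which gives a separation algorithm based on linear programming. Letchford and Sørensen [9] reached $O(n^5)$ time for a superclass by means of $\{0,\frac12\}$-cuts. Kaparis and Letchford [6] then obtained the following result by a much easier argument.

> If $x^*\in[0,1]^{E_n}$ satisfies $x(i,j)+x(j,k)+2x(i,k)\le3$ for all ordered triples of vertices, then a generalisation of the 2-circulant inequalities can be separated in $O(n^5)$ time.

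The generalisation is the one obtained by allowing repeated vertices. Later, Kaparis, Letchford and Mourtos [7] gave a polynomial-time separation algorithm for a more general family of facet-defining inequalities. We have not been able to consult that paper, so our comparisons are with [6].

We borrow the idea of walking on pairs of vertices from [6]. The case distinction in Lemma 1 below is the disjunction used in [8]. The only result we use without proof is the correctness of Dijkstra's algorithm [3]. This says that, when arc costs are non-negative, one obtains shortest paths from a source by repeatedly settling an unsettled node of least label and relaxing the arcs that leave it.

## 3 The New Proof

Subsection 3.1 proves the theorem of [6], without its hypothesis and with switchings included. Subsection 3.2 shows that the same proof also separates the Poljak–Turzik inequalities alone.

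### 3.1 Separation for route inequalities

A *literal* is a vertex $i$ or its formal complement $\bar i$, where $\bar{\bar i}=i$. Given a cut, we place $\bar i$ on the side opposite to $i$. Accordingly, we extend $x$ to literals by

$$x(\bar i,\bar j)=x(i,j),\qquad x(\bar i,j)=x(i,\bar j)=1-x(i,j).$$

Each $x(u,v)$ is then an affine function of $x$, which at a cut vector indicates whether $u$ and $v$ lie on opposite sides. Switching (1) on $S$ amounts to complementing those $v_t$ that lie in $S$.

**Definition 1** *A* state *is an ordered pair $(a,b)$ of literals, giving the positions of two tokens $A$ and $B$. A* move *takes one token to any literal, at the following cost:*

$$\begin{aligned}
(a,b)\to(a',b)&\quad\text{costs}\quad x(a,a')+x(a',b)-x(a,b),\\
(a,b)\to(a,b')&\quad\text{costs}\quad x(b,b').
\end{aligned}$$

*A* route *from $(a,b)$ is any sequence of moves leading from $(a,b)$ to $(\bar b,a)$. Its* route inequality *is*

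$$\text{total cost of the moves}\ \ge\ 2-x(a,b). \tag{2}$$

**Lemma 1** *Every route inequality is valid for $\mathrm{CUT}_n$.*

**Proof.** Let $x$ be a cut vector. A move of $B$ costs $1$ if $B$ changes sides, and $0$ otherwise. A move of $A$ costs $2$ if it takes $A$ from the side of $B$ to the other side, and $0$ otherwise. On a route, $B$ travels from $b$ to $a$, and $A$ travels from $a$ to $\bar b$.

If $x(a,b)=1$, then $B$ must change sides, so the cost is at least $1$. If $x(a,b)=0$, then $B$ changes sides at least twice or not at all. In the latter case, $A$ starts on the side of $B$ and ends on the other. Either way, the cost is at least $2$. □

**Lemma 2** *Let $c\ge5$ with $c\equiv1\pmod4$. For any literals $v_1,\dots,v_c$, distinct or not, (1) is a route inequality.*

**Proof.** Let $L_t$ be the $t$-th summand in (1). The two moves

$$(v_t,v_{t+1})\to(\bar v_{t+2},v_{t+1})\to(\bar v_{t+2},\bar v_{t+3})$$

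cost $2-L_t-x(v_{t+1},v_{t+2})$ and $1-x(v_{t+1},v_{t+3})$, which sum to $3-L_t-L_{t+1}$. Complementing all the literals leaves these costs unchanged.

Start at $(v_1,v_2)$ and make these two moves for $t=1,3,\dots,c-2$, complementing every second pair of moves. The number of pairs is $(c-1)/2$, which is even, so we arrive at $(v_c,v_1)$. Now move to $(\bar v_2,v_1)$, at cost $2-L_c-x(v_1,v_2)$. This completes a route of total cost

$$\frac{3(c-1)}2-\sum_{t=1}^cL_t+2-x(v_1,v_2),$$

and its inequality (2) is (1). □

Thus the route inequalities include all 2-circulant inequalities and all their switchings. We separate them with Algorithm 1, in which costs are evaluated at $x^*$.

---

**Algorithm 1:** Separation of route inequalities.

**Input:** A point $x^*\in[0,1]^{E_n}$.

1. If some move $(a,b)\to(a',b)$ has negative cost, return inequality (1) for the sequence $a,b,\bar a'$ repeated three times.
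2. For each state $(a,b)$, compute a cheapest path to $(\bar b,a)$. If it costs less than $2-x^*(a,b)$, return its route inequality.
3. Report that $x^*$ satisfies all route inequalities.

---

**Theorem 1** *For every $x^*\in[0,1]^{E_n}$, the separation problem for the route inequalities can be solved in $O(n^5)$ time.*

**Proof.** The move $(a,b)\to(a',b)$ costs $2-p$, where

$$p=x^*(a,b)+x^*(b,\bar a')+x^*(\bar a',a).$$

At $x^*$, the inequality in step 1 has $c=9$ and reads $6p\le12$. It is a route inequality by Lemma 2, and it is violated when the move has negative cost. Step 1 takes $O(n^3)$ time. Moves of $B$ never have negative cost, so Dijkstra's algorithm applies in step 2. Steps 2 and 3 are correct by Definition 1.

To run Dijkstra's algorithm, store the labels of the states in a $2n\times2n$ array, and keep the least unsettled label of each row. To select a state, scan the row minima and then one row. Settle that state and recompute the minimum of its row. Then relax its $O(n)$ moves, each of which updates at most one label and one row minimum. An iteration therefore takes $O(n)$ time. There are at most $4n^2$ iterations for each of the $4n^2$ sources, giving $O(n^5)$ time in all. □

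The algorithm never counts moves. The reason is that a token may stay where it is at no cost, so any route can be padded until its number of moves is $1 \bmod 4$. We also remark that $O(n^2)$ memory suffices, since costs can be computed when they are needed.

### 3.2 Separation for Poljak–Turzik inequalities

Algorithm 1 may return a switched inequality. If only unswitched ones are wanted, it is enough to delete some moves. Call a move *admissible* if:

- (i) the tokens occupy literals of different vertices, both before and after the move;
- (ii) the moving token goes from a barred literal to an unbarred one, or conversely;
- (iii) the moving token is $A$ if the two positions are both barred or both unbarred, and is $B$ otherwise.

**Theorem 2** *For every $x^*\in[0,1]^{E_n}$, the separation problem for the Poljak–Turzik inequalities can be solved in $O(n^5)$ time.*

**Proof.** Run Algorithm 1 with admissible moves only, and with sources $(i,j)$ for distinct vertices $i,j$. The time bound is unaffected. For a Poljak–Turzik inequality, the route built in Lemma 2 is admissible, so no violated inequality is missed. It remains to check that the output belongs to the family.

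Along an admissible route from $(i,j)$, rules (ii) and (iii) force the tokens to alternate. They visit in turn $v_1,v_2,\bar v_3,\bar v_4,v_5,v_6,\dots$, for some vertices $v_t$ with $v_1=i$ and $v_2=j$. Suppose that the route reaches $(\bar j,i)$ after $c$ moves. The pattern of bars gives $c\equiv1\pmod4$, and $c>1$ because $B$ must move. Moreover, $v_{c+1}=v_1$ and $v_{c+2}=v_2$, while (i) gives $v_t\ne v_{t+1}$. So this is the route of Lemma 2 for a Poljak–Turzik inequality.

In step 1, admissibility means that $a,b,\bar a'$ are all barred or all unbarred. Let $i,j,k$ be the underlying vertices. Then $i\ne j\ne k$ by (i), and $k\ne i$ because $p>2$. The output is therefore the Poljak–Turzik inequality of the sequence $i,j,k$ repeated three times. □

If one also requires $v_t\ne v_{t+2}$ for all $t$, the same proof applies after forbidding moves between the two literals of a vertex. The admissible moves essentially form the four-layer digraph of [6], with different costs. Theorem 1 shows that the layering is needed only to exclude other valid inequalities.

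## 4 Concluding Remarks

We have reproved the $O(n^5)$ separation theorem of Kaparis and Letchford from two short lemmas and Dijkstra's algorithm on an array. The proof applies to every point of the unit cube, establishes validity directly, and needs no separate treatment of switching.

We have not improved the worst-case running time or carried out computational tests. As in [6], the inequality returned may repeat vertices, and so need not define a facet.
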